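\documentclass[a4paper,10pt]{article}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dem}{dem}
\DeclareMathOperator{\maxflow}{maxflow}
\DeclareMathOperator{\dfc}{def}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{Random Network Coding over a Small Field Can Beat\\
All Scalar Linear Codes over Fields Not Containing It}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A maximum flow condition is known to decide whether random linear network coding works over large fields. We show how far this characterization can fail over a fixed field. For every nonempty finite set $Q$ of prime powers and every $0<\eps<1/2$, we construct an acyclic multi-source multi-sink network and a rate at which uniformly random coefficients from $\F_q$ succeed with probability at least $1-\eps$ if $q\in Q$, and at most $\eps$ otherwise. Over a field that has no subfield of order in $Q$, no scalar linear code achieves this rate. For $Q=\{q\}$ the network has $q^{O(1)}\log(1/\eps)$ edges, which is optimal up to the exponent of $q$.
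\end{abstract}

\section{Introduction}

A network code lets the inner nodes of a network combine the symbols they receive. In 2000, Ahlswede, Cai, Li and Yeung \cite{ACLY00} showed that a single source can in this way serve all its sinks at the minimum cut rate, and in 2003 Li, Yeung and Cai \cite{LYC03} did the same with linear codes. In 2006, Ho et al.\ \cite{HMKK06} showed that over a large field the coefficients may be drawn at random. In 2012, Yuan Li \cite{Li12} settled the case of several sources and arbitrary demands. As the field size tends to infinity, the success probability of random coding tends to $1$ if a maximum flow condition holds at every sink, and to $0$ otherwise.

That condition does not involve the arithmetic of the field, whereas the existence of a linear solution does. In 2005, Dougherty, Freiling and Zeger \cite{DFZ05} gave networks whose linear solvability depends on the characteristic. In 2008 they showed that the scalar linear solvability of a network can express any finite system of integer polynomial equations \cite{DFZ08}. Sun, Yin, Li and Long \cite{SYLL14} found that even a multicast network can be solvable over one field and unsolvable over a larger one. Connelly and Zeger \cite{CZ17} showed that any two characteristics are separated by the linear capacity of some network. These results concern codes whose coefficients are chosen by a designer. Bounds for random codes over a fixed field, such as those of \cite{HMKK06,GF13}, concern networks that satisfy the maximum flow condition.

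A small field can help a random code in one obvious way. A long path that carries interference is likely to be cut by a zero coefficient, which has the same effect as deleting it. One might therefore hope to extend Li's converse to fixed fields: if random coding succeeds with probability close to $1$ over some field, then some subnetwork should satisfy the maximum flow condition, or at least every large field should admit a linear solution.

In this paper we show that no such extension holds. For example, there is a network in which binary coefficients chosen by tossing coins give a solution with probability $0.99$, although there is no scalar linear solution in any characteristic other than $2$. More generally, the orders of the fields over which random coding works can form any nonempty finite set $Q$, while scalar linear solutions exist only over extensions of those fields (Theorem~\ref{thm:main}). The second property alone follows, for finite fields, from \cite{DFZ08}. To our knowledge, what is new is that it can hold in a network in which almost every code over $\F_q$, $q\in Q$, is a solution.

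The difficulty is that a sink cannot insist on an exact relation such as $y=x_1+x_2$, because a random code usually violates it. Our sinks test only averages of ranks over many small blocks. The main step is to prove that these averages determine a subfield (Theorem~\ref{thm:rigid}). For $q\ge3$, if the sampled submatrices of size at most $3\times3$ of a matrix over $K$ have nearly the same average ranks as uniform matrices over $\F_q$, then $K$ contains $\F_q$. For $q=2$ the same holds with $3$ replaced by a larger constant.

\section{Notations}

We use the model of \cite{Li12}. A network consists of a directed acyclic graph $(V,E)$, in which parallel edges are allowed, a set $S$ of sources, a set $T$ of sinks, and a demand $\dem(t)\subseteq S$ for each $t\in T$. At rate $(r_s)_{s\in S}$, source $s$ holds a message in $K^{r_s}$, where $K$ is a field. We regard its symbols as arriving on $r_s$ extra edges from an extra vertex $s^*$, and write $U^*=\{s^*:s\in U\}$ for $U\subseteq S$.

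In a \emph{linear code}, every edge of $E$ carries one symbol of $K$, which is a linear combination of the symbols entering its tail. Thus all our linear codes are scalar. A sink \emph{decodes} if its incoming symbols determine the messages it demands. Equivalently, these messages vanish whenever all its incoming symbols vanish. A code is a \emph{solution} if every sink decodes.

Let $P_q$ be the probability of obtaining a solution when all coefficients are independent and uniform in $\F_q$, zero included. Theorem~3 of \cite{Li12} states that, as $q\to\infty$, we have $P_q\to1$ if
\begin{equation}\label{equ:flow}
\maxflow\big((S\setminus\dem(t))^*,t\big)+\sum_{s\in\dem(t)}r_s=\maxflow(S^*,t)
\quad\text{for all }t\in T,
\end{equation}
and $P_q\to0$ otherwise. Here $\maxflow$ counts edge-disjoint paths.

A \emph{random matrix} $A$ over $K$ is a random variable whose values are finitely many matrices over $K$ of the same size. Draw $A$, and then draw $a$ row indices and $b$ column indices uniformly and independently, with repetition. The expected rank of the resulting $a\times b$ matrix is denoted by $\rho_A(a,b)$. We write $\rho_q(a,b)$ for the expected rank of a uniform element of $\F_q^{a\times b}$. The submatrix of $A$ with row set $I$ and column set $J$ is $A[I,J]$, and $[n]=\{1,\dots,n\}$.

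Fix two rows of a matrix, and let $(X_1,X_2)$ be their entries in a uniform column. The \emph{defect} of the two rows is
$$
\min_{R\subseteq K\setminus\{0\},\ |R|\le q-1}\Pr\{X_1X_2\ne0,\ X_2/X_1\notin R\}.
$$
We denote by $\dfc_q(A)$ the expected defect of two independent uniform rows of $A$.

The exponent in $q^{O(1)}$ is always bounded by an absolute constant. We use Hoeffding's inequality \cite{Hoe63} in the following form. A sum of $k$ independent variables with values in $[0,B]$ exceeds its mean by $u$ or more with probability at most $\exp(-2u^2/(kB^2))$, and the same bound holds for falling below the mean.

\section{Main result}

We begin with the limit that any example must respect. It is the argument of \cite{Li12}, with the probability made explicit.

\begin{lemma}\label{lem:size}
If \eqref{equ:flow} fails, then $P_q\le1-(1-1/q)^{|E|}$. If in addition $P_q\ge1-\eps$, then $|E|\ge(q-1)\ln(1/\eps)$.
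\end{lemma}
\begin{proof}
Let $t$ violate \eqref{equ:flow}. Let $d_1$ be the total rate that $t$ demands, and $d_2$ the maximum flow to $t$ from the other sources. Then $d_1+d_2>\maxflow(S^*,t)$.

Set the demanded messages to zero, fix $d_2$ edge-disjoint paths from the other sources to $t$, and reveal the coefficients in topological order. The last revealed edges of the paths carry $d_2$ linear forms, which are independent at the start. When a path is extended by an edge, at most one value of the coefficient joining this edge to its predecessor destroys the independence. So with probability at least $(1-1/q)^{|E|}$, the forms entering $t$ have rank at least $d_2$ on the undemanded messages. If $t$ also decoded, their rank on all messages would be at least $d_1+d_2$, which exceeds the minimum cut. The last claim follows from $-\ln(1-1/q)\le1/(q-1)$.
\end{proof}

The next two lemmas recover a field from average ranks. The first says that the entries of two rows have essentially only $q-1$ nonzero ratios.

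\begin{lemma}\label{lem:two}
\textup{(i)} Let $q\ge3$ and $0<\delta\le1$. If $|\rho_A(a,b)-\rho_q(a,b)|\le\delta$ for $a\le2$ and $b\le3$, then $\dfc_q(A)\le q^{O(1)}\sqrt\delta$.

\textup{(ii)} Let $A$ run through a sequence of random matrices, over arbitrary fields, such that $\rho_A(a,b)\to\rho_2(a,b)$ for all $a,b$. Then $\dfc_2(A)\to0$.
\end{lemma}
\begin{proof}
For now let $q\ge2$, and assume the inequalities in (i). Given $A$ and two rows, define the following probabilities over a uniform column:
$$
z_i=\Pr\{X_i=0\},\quad c=\Pr\{X_1=X_2=0\},\quad m_\lambda=\Pr\{X_2=\lambda X_1\ne0\},
$$
where $\lambda\in K\setminus\{0\}$. Put $w=\sum_\lambda m_\lambda=1-z_1-z_2+c$. From now on, expectations and probabilities are over $A$ and the rows. Since $\Ex z_i^b=1-\rho_A(1,b)$ and $\Ex c=1-\rho_A(2,1)$,
\begin{equation}\label{equ:first}
\Ex(z_i-1/q)^2\le2\delta,\qquad |\Ex c-q^{-2}|\le\delta .
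\end{equation}

For a $2\times b$ matrix, the sum of the ranks of the two rows exceeds the rank of the matrix by $1$ if the rows are nonzero and proportional, and by $0$ otherwise. Hence, for all $b\ge1$,
\begin{equation}\label{equ:moment}
\begin{aligned}
2\rho_A(1,b)-\rho_A(2,b)&=\Ex\sum_\lambda\big((c+m_\lambda)^b-c^b\big),\\
2\rho_q(1,b)-\rho_q(2,b)&=(q-1)(q^{-b}-q^{-2b}).
\end{aligned}
\end{equation}

Let $\kappa=q^{-1}-q^{-2}\ge1/(2q)$, and rescale:
$$
x=\frac{c-q^{-2}}\kappa,\qquad \mu_\lambda=\frac{m_\lambda}\kappa,\qquad \zeta=\frac{2/q-z_1-z_2}\kappa .
$$
Then $\sum_\lambda\mu_\lambda=q-1+x+\zeta$ and $-1/(q-1)\le x\le2q$. By \eqref{equ:first}, both $|\Ex x|$ and $\Ex\zeta^2$ are at most $q^{O(1)}\delta$.

Let $\Phi(y)=y(y-1)^2$. The cubic $u\mapsto\Phi((u-q^{-2})/\kappa)$ vanishes at $q^{-1}$ and $q^{-2}$, and its coefficients are at most $q^{O(1)}$ in absolute value. So \eqref{equ:moment} for $b\le3$ gives
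$$
\Ex\sum_\lambda\big(\Phi(x+\mu_\lambda)-\Phi(x)\big)\le q^{O(1)}\delta .
$$
We now use the identity
$$
\Phi(x+\mu)-\Phi(x)=\mu\big(\mu+\tfrac32x-1\big)^2+\mu\big(\tfrac34x^2-x\big).
$$
Put $G=\sum_\lambda\mu_\lambda(\mu_\lambda+\frac32x-1)^2\ge0$. Summing the identity over $\lambda$ gives
$$
G+\big(\tfrac34(q-1+x)-1\big)x^2-(q-1)x+\zeta\big(\tfrac34x^2-x\big).
$$
The expectations of the last two terms are at most $q^{O(1)}\sqrt\delta$ in absolute value. Therefore
\begin{equation}\label{equ:square}
\Ex\Big[G+\big(\tfrac34(q-1+x)-1\big)x^2\Big]\le q^{O(1)}\sqrt\delta .
\end{equation}

We claim that
\begin{equation}\label{equ:defect}
\dfc_q(A)\le100q^2\,\Ex[G+x^2+\zeta^2].
\end{equation}
We check this for each pair of rows. A defect is at most $1$, so we may assume $|x|,|\zeta|\le1/(10q)$. Let $R$ be the set of $\lambda$ with $|\mu_\lambda+\frac32x-1|\le1/(10q)$. Each $\lambda\in R$ has $\mu_\lambda\ge1-1/(4q)$, while $\sum_\lambda\mu_\lambda<q-1/4$. So $|R|\le q-1$. Moreover $\sum_{\lambda\notin R}m_\lambda\le\sum_{\lambda\notin R}\mu_\lambda\le100q^2G$, which proves the claim.

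If $q\ge3$, then $x\ge-1/2$, and the coefficient of $x^2$ in \eqref{equ:square} is at least $1/8$. Thus (i) follows from \eqref{equ:square} and \eqref{equ:defect}.

\vspace{0.3cm}
For (ii), let $q=2$. We may let $\delta\to0$ along the sequence. The coefficient of $x^2$ in \eqref{equ:square} is at least $-1$, so it suffices to prove $\Ex x^2\to0$, that is, $c\to1/4$ in probability. By \eqref{equ:first}, $z_i\to1/2$ and $w-c\to0$ in probability.

Define a measure on $[0,1]$ by $\nu(U)=\Ex\sum_\lambda|U\cap[c,c+m_\lambda]|$, where $|\cdot|$ is Lebesgue measure. By \eqref{equ:moment}, $\int bu^{b-1}\,d\nu\to\int_{1/4}^{1/2}bu^{b-1}\,du$ for all $b\ge1$. Hence $\nu$ converges weakly to Lebesgue measure on $[1/4,1/2]$.

Fix $0<\eta<1/20$. Since $\sum_\lambda\min(m_\lambda,\eta)\ge\min(w,\eta)$,
$$
\nu([0,\tfrac14-\eta])\ge\eta\Pr\{2\eta\le c\le\tfrac14-2\eta\}-o(1).
$$
The left side tends to $0$, and so does this probability.

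Next let $\alpha=\Pr\{c<2\eta\}$. Draw three rows, and write $c_{ij},w_{ij}$ for the values of $c,w$ for rows $i,j$. By the Cauchy--Schwarz inequality, $c_{12}$ and $c_{13}$ are both below $2\eta$ with probability at least $\alpha^2$. In that case, counting zeros inside the support of the first row gives
$$
c_{23}\ge(z_2-2\eta)+(z_3-2\eta)-(1-z_1).
$$
So with probability at least $\alpha^2-o(1)$ we have $c_{23}\ge\frac12-5\eta$ and $w_{23}\ge\frac18$. It follows that $\nu([\frac12-5\eta,1])\ge\alpha^2/8-o(1)$. The left side tends to $5\eta$.

Together, the two estimates give $\limsup\Pr\{c\le\frac14-2\eta\}\le\sqrt{40\eta}$. Letting $\eta\to0$, we obtain $\Ex\max(\frac14-c,0)\to0$. As $\Ex c\to\frac14$, this implies $c\to\frac14$ in probability.
\end{proof}

A third row turns the ratios into a multiplicative group, and the $3\times3$ ranks then supply the addition.

\begin{lemma}\label{lem:three}
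Let $A$ be a random matrix over $K$, and let $\eta=q^{-36}$. If $\dfc_q(A)\le\eta$ and $|\rho_A(3,b)-\rho_q(3,b)|\le\eta$ for $b\le3$, then $K$ has a subfield of order $q$.
\end{lemma}
\begin{proof}
Draw $A$ and three rows, and let $X\in K^3$ be a uniform column of these rows. For $i<j$, let $R_{ij}$ attain the defect of rows $i$ and $j$. Let $d$ be the sum of the three defects, so that $\Ex d\le3\eta$.

Let $\Pi$ be the set of projective points $[x_1:x_2:x_3]$ such that $x_j/x_i\in R_{ij}$ whenever $i<j$ and $x_ix_j\ne0$. Counting by the number of nonzero coordinates,
\begin{equation}\label{equ:count}
|\Pi|\le3+3(q-1)+(q-1)^2=q^2+q+1=:N.
\end{equation}
The \emph{mass} of a projective point is the probability that $X$ spans it. The points outside $\Pi$ have total mass at most $d$. Let $m_1,\dots,m_N$ be the masses of the points of $\Pi$, padded with zeros if necessary, and put $m=(q-1)/q^3\le1/8$.

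The expected sum of all masses is $\rho_A(3,1)$, and the expected sum of their squares is $2\rho_A(3,1)-\rho_A(3,2)$. With $\rho_q$ in place of $\rho_A$, these numbers are $Nm$ and $Nm^2$. Thus $\Ex\sum_km_k\ge Nm-4\eta$ and $\Ex\sum_km_k^2\le Nm^2+3\eta$, and so
$$
\Ex\sum_k(m_k-m)^2\le3\eta+8m\eta\le4\eta .
$$
Put $\Delta=d+\sum_k|m_k-m|$. Then $\Ex\Delta\le3\eta+2\sqrt{N\eta}\le6q^{-17}$. Call the draw \emph{good} if $\Delta<m$. By Markov's inequality, it fails to be good with probability at most $6q^{-14}<1$.

In a good draw every $m_k$ is positive, so \eqref{equ:count} is an equality. Hence every $R_{ij}$ has $q-1$ elements, and $\lambda^{-1}R_{13}=R_{23}$ for every $\lambda\in R_{12}$. Consider the group $H=\{h\in K\setminus\{0\}:hR_{13}=R_{13}\}$. It has at most $q-1$ elements, and it contains all ratios of elements of $R_{12}$. So $|H|=q-1$, and for some $\lambda,\lambda'$,
$$
R_{12}=\lambda H,\qquad R_{13}=\lambda'H,\qquad R_{23}=(\lambda'/\lambda)H .
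$$
The group $H$ consists of the roots of $u^{q-1}-1$ in $K$, so it is the same for all good draws. Put $H_0=H\cup\{0\}$.

Divide the second and third rows by $\lambda$ and $\lambda'$, which changes no rank. Now $\Pi$ is the set of points spanned by nonzero vectors of $H_0^3$, and a uniform $Y\in H_0^3$ spans each of them with probability $m$. So the spans of $X$ and $Y$ are at total variation distance at most $\Delta$. Let $\rho$ be the expected rank of a uniform $3\times3$ matrix with entries in $H_0$. Separating the good draws from the others,
$$
|\rho-\rho_q(3,3)|\le\eta+9\,\Ex\Delta+3\cdot6q^{-14}<32q^{-14}\le q^{-9}.
$$
Both $\rho$ and $\rho_q(3,3)$ are integer multiples of $q^{-9}$, so they are equal.

Let $W$ be the $K$-span of two independent uniform vectors of $H_0^3$. Then
$$
\rho=\Ex\big[\dim W+1-|W\cap H_0^3|/q^3\big].
$$
The distribution of $\dim W$ depends only on the masses of the points, so it is the same as over $\F_q$. Also $|W\cap H_0^3|\le q^{\dim W}$, because $W$ projects injectively to some $\dim W$ coordinates. Over $\F_q$ this inequality is always an equality, so $\rho=\rho_q(3,3)$ forces equality for every possible $W$.

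Take the span of $(1,0,\alpha)$ and $(0,1,\beta)$, where $\alpha,\beta\in H_0$. Its $q^2$ vectors in $H_0^3$ project onto $H_0^2$ in the first two coordinates, so $(1,1,\alpha+\beta)$ is one of them. The finite set $H_0$ is therefore closed under addition as well as multiplication, and it is a subfield of order $q$.
\end{proof}

\begin{theorem}\label{thm:rigid}
There are absolute constants $C$ and $B_0$ with the following property. Let $q$ be a prime power and $A$ a random matrix over a field $K$. If $|\rho_A(a,b)-\rho_q(a,b)|\le q^{-C}$ for all $a,b\le B_0$, then $K$ has a subfield of order $q$. For $q\ge3$, the inequalities with $a,b\le3$ suffice.
\end{theorem}
\begin{proof}
For $q\ge3$, combine Lemma~\ref{lem:two}(i) with Lemma~\ref{lem:three}. If no constants worked for $q=2$, there would be a sequence of counterexamples with $\rho_A(a,b)\to\rho_2(a,b)$ for all $a,b$. This contradicts Lemma~\ref{lem:two}(ii) and Lemma~\ref{lem:three}.
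\end{proof}

To treat several fields at once, we need a version for mixtures. From now on, $Q$ is a set of $p\ge1$ prime powers. For $q,l\in Q$ put
$$
\phi_q(l,a,b)=\begin{cases}\rho_q(a,b),&q\ge l,\\0,&q<l,\end{cases}
$$
and for a probability distribution $\pi$ on $Q$ put $\phi_\pi=\sum_{q\in Q}\pi_q\phi_q$.

\begin{lemma}\label{lem:mix}
There are $B$ and $\delta>0$, depending only on $Q$, with the following property. Let $A_l$, $l\in Q$, be random matrices over $K$. If some $\pi$ satisfies
$$
|\rho_{A_l}(a,b)-\phi_\pi(l,a,b)|\le\delta\quad\text{for all }l\in Q\text{ and }a,b\le B,
$$
then $K$ has a subfield of order in $Q$. For $Q=\{q\}$ one can take $B=B_0$ and $\delta=q^{-C}$.
\end{lemma}
\begin{proof}
The case $Q=\{q\}$ is Theorem~\ref{thm:rigid}. In general, suppose that there is a sequence of counterexamples with $B\to\infty$ and $\delta\to0$. We may assume that $\pi$ converges. Let $q$ be the largest element of $Q$ whose limiting weight $\beta$ is positive, and put $A=A_q$. Then
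$$
\rho_A(a,b)\to\beta\rho_q(a,b)\quad\text{for all }a,b.
$$

The fraction $z$ of zeros in a random row satisfies $\Ex z^b\to1-\beta+\beta q^{-b}$. So $z$ converges in distribution to a variable that equals $1/q$ with probability $\beta$, and $1$ otherwise. Call a row \emph{heavy} if $z\le3/4$. A random row is heavy with probability $\beta+o(1)$. The probability that a random entry is nonzero and lies outside the heavy rows is $o(1)$. Using $\rho_A(b,1)$, we get the same statements for columns.

Fix $m$, and draw $m$ rows and $m$ columns. Let $U$ of the rows and $U'$ of the columns be heavy. Then $\rho_A(m,m)\le\Ex\min(U,U')+o(1)$. Since $\rho_q(m,m)\ge m-\sum_{k\ge1}q^{-k}\ge m-1$,
$$
\Ex|U-U'|=\Ex U+\Ex U'-2\,\Ex\min(U,U')\le2+o(1).
$$

Let $\alpha$ be the fraction of heavy rows of $A$. Given $A$, the variable $U$ is binomial with parameters $m,\alpha$, and it is independent of $U'$. Fix $\eta>0$. If $\eta\le\alpha\le1-\eta$, then each value of $U$ has probability $O_\eta(m^{-1/2})$. For large $m$ this gives $\Ex[\,|U-U'|\mid A]\ge c_\eta\sqrt m$ with some $c_\eta>0$. Hence
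$$
\limsup\Pr\{\eta\le\alpha\le1-\eta\}\le\frac2{c_\eta\sqrt m}.
$$
As $m$ and $\eta$ are arbitrary, $\Ex\min(\alpha,1-\alpha)\to0$.

It follows that $\Pr\{\alpha>1/2\}\to\beta$, and that the matrices with $\alpha\le1/2$ contribute $o(1)$ to each $\rho_A(a,b)$. Let $A'$ be $A$ conditioned on $\alpha>1/2$. Then $\rho_{A'}(a,b)\to\rho_q(a,b)$ for all $a,b$, which contradicts Theorem~\ref{thm:rigid}.
\end{proof}

We now construct a network whose sinks check the hypothesis of Lemma~\ref{lem:mix}.

\vspace{0.2cm}\noindent\textbf{Parameters.}
Take $B$ and $\delta$ from Lemma~\ref{lem:mix}. We may assume $B\ge p$ and $\delta\le(\max Q)^{-5p}$. Put $L=1$ if $p=1$, and $L=\lceil8pB^3/\delta\rceil$ otherwise. Let $n$ be the least integer with
\begin{equation}\label{equ:n}
n\ge\max\{20,\ 8B^3/\delta,\ 5LpB^2\},\qquad 2^n\ge3nLB(pn^2+2^B+B).
\end{equation}
A positive integer $g$, to be chosen later, controls the error probability. Put $M=n^3g$ and $r=M-g$.

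\vspace{0.2cm}\noindent\textbf{Links.}
A \emph{link} is a family of internally disjoint paths between two nodes, the first of which has one incoming edge. Each edge of a link thus has one coefficient. The link is \emph{open} if all coefficients on one of its paths are nonzero.

A link of \emph{class} $l_0=\min Q$ consists of $n$ parallel edges. Under random coding over any $\F_q$, it is open with probability at least $1-2^{-n}$. A link of class $l\in Q\setminus\{l_0\}$ consists of $\lceil\ell(1-1/l)^{-\ell}\rceil$ paths of length $\ell$. For $q\ge l$ it is closed with probability at most $e^{-\ell}$. For $q<l$ it is open with probability at most $2\ell\big(\frac{1-1/(l-1)}{1-1/l}\big)^\ell$. We choose $\ell$ so that both bounds are at most $2^{-n}$.

\vspace{0.2cm}\noindent\textbf{Sources and blocks.}
Let $\mathcal I=Q\times[n]$. Its elements are called rows, and the first coordinate of a row is its class. There are $L$ \emph{groups}. Group $f$ has sources $s_{f,i}$, $i\in\mathcal I$, and $M$ \emph{blocks}. So $|S|=Lpn$. Each block has its own nodes $u_i$ $(i\in\mathcal I)$ and $v_k,v_k'$ $(k\in[n])$, together with
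\begin{itemize}
\item one edge from $s_{f,i}$ to $u_i$, whose symbol we call $x_i$;
\item a link from $u_i$ to $v_k$ of the same class as $i$, for all $i$ and $k$;
\item one edge from $v_k$ to $v_k'$, whose symbol we call $y_k$.
\end{itemize}
In any linear code, the coefficients inside block $j$ of group $f$ define a matrix $A_{f,j}$ such that $y_k=\sum_iA_{f,j}(i,k)x_i$. Under random coding the entries are independent. An entry is uniform if its link is open, and zero otherwise.

\vspace{0.2cm}\noindent\textbf{Sinks.}
Each source $s_{f,i}$ has a \emph{private sink}. It demands only this source, and receives $n$ parallel edges from $u_i$ in every block of group $f$.

A \emph{test} is a triple $(\sigma,I,J)$, where $\sigma=\pm1$, $I$ is a set of rows of one class $l$, $J\subseteq[n]$, and $1\le|I|,|J|\le B$. Its \emph{type} is $(l,|I|,|J|)$, an element of $\Omega=Q\times[B]\times[B]$. For every list of $L$ tests $(\sigma_f,I_f,J_f)$, $f\in[L]$, we add a sink $t$ and a \emph{helper} node, connected as follows.
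\begin{itemize}
\item For each $f$ and $k\in J_f$, the sink receives $n$ parallel edges from $v_k'$ in every block of group $f$.
\item If $\sigma_f=+1$, the sink demands the sources $s_{f,i}$ with $i\in I_f$. It receives $2M$ parallel edges from each other source of group $f$, and we call those sources \emph{known}.
\item If $\sigma_f=-1$, the sink demands the sources $s_{f,i}$ with $i\notin I_f$. The other sources of group $f$ act as interference.
\item The helper receives $2M$ parallel edges from each source in $\dem(t)$, and has $h_t$ parallel edges to $t$.
\end{itemize}
To define $h_t$, let $\omega_f$ be the type of the $f$th test, and put
$$
e_t=\sum_{f:\,\sigma_f=-1}|J_f|,\qquad
\theta_t=\min_{q\in Q}\sum_f\sigma_f\phi_q(\omega_f),
$$
$$
h_t=\big\lceil\big(|\dem(t)|-e_t-\theta_t+1/n\big)M\big\rceil .
$$
This number is positive, because $n\ge2B$ and $0\le\phi_q(l,a,b)\le a$. Note that $|S|$ and $|T|$ do not depend on $g$.

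\vspace{0.2cm}
A positive test asks for $\rank A_{f,j}[I,J]$ to be large on average, and a negative test asks for it to be small. For a linear code and $\omega\in\Omega$, let $\bar\phi(\omega)$ be the average of $\rank A_{f,j}[I,J]$ over all $LM$ blocks and all $I,J$ of type $\omega$. The next lemma shows that every solution has nearly the averages of a mixture of random codes.

\begin{lemma}\label{lem:sound}
Consider a linear solution, over any field, in which every source has rate at least $M-2g$. Then some $\pi$ satisfies $|\bar\phi(\omega)-\phi_\pi(\omega)|\le\delta/2$ for all $\omega\in\Omega$.
\end{lemma}
\begin{proof}
Each source sends a word in $K^M$ to the blocks of its group. Since its private sink decodes, this word determines its message. So the words that the source can send form a subspace of codimension at most $2g$.

Fix a sink $t$ given by a list of tests. For the moment, allow each source an arbitrary word in $K^M$. Let $Z_0$ be the space of families of words for which the words of the known sources vanish, and $y_k=0$ for all $f$ and $k\in J_f$ in every block of group $f$. Let $Z_1\subseteq Z_0$ be the subspace in which the demanded words vanish as well.

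Both spaces are direct sums over the blocks. Consider a block with matrix $A$ and test $(\sigma,I,J)$. If $\sigma=+1$, it contributes $|I|-\rank A[I,J]$ to $\dim Z_0$, and nothing to $\dim Z_1$. If $\sigma=-1$, it contributes at least $pn-|J|$ to $\dim Z_0$, and $|I|-\rank A[I,J]$ to $\dim Z_1$. Hence
$$
\dim Z_0-\dim Z_1\ge(|\dem(t)|-e_t)M-\sum_{f,j}\sigma_f\rank A_{f,j}[I_f,J_f].
$$

Now restrict $Z_0$ to the words that the sources can send, and require the $h_t$ symbols from the helper to vanish. This lowers the dimension by at most $2g|S|+h_t$. On the resulting space, $t$ receives only zeros. As $t$ decodes, this space lies in $Z_1$. So $\dim Z_0-\dim Z_1\le2g|S|+h_t$. By \eqref{equ:n} we have $2g|S|+1\le M/n$, and therefore
\begin{equation}\label{equ:test}
\frac1M\sum_{f,j}\sigma_f\rank A_{f,j}[I_f,J_f]\ge\theta_t-\frac2n .
\end{equation}

Fix a list of signs and types $(\sigma_f,\omega_f)$. Average \eqref{equ:test} over the $L$ cyclic shifts of this list, and over all choices of the sets $I_f,J_f$ of the given types. The number $\theta_t$ is the same for all these sinks, and the left side averages to $\sum_f\sigma_f\bar\phi(\omega_f)$. Consequently, every $c\in\mathbb R^\Omega$ that is an average of $L$ signed standard basis vectors satisfies
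$$
\min_{q\in Q}\langle c,\phi_q-\bar\phi\rangle\le2/n\le\delta/4 .
$$
If $p=1$, then $L=1$ and we are done.

Otherwise, write any $c$ with $\|c\|_1\le1$ as a convex combination of the $2|\Omega|$ signed standard basis vectors. Rounding the weights to multiples of $1/L$, with sum $1$, moves $c$ by at most $2|\Omega|/L$ in the $\ell_1$ norm. The entries of $\phi_q-\bar\phi$ lie in $[-B,B]$, and $2|\Omega|B/L\le\delta/4$. By the minimax theorem,
$$
\min_\pi\|\phi_\pi-\bar\phi\|_\infty
=\max_{\|c\|_1\le1}\ \min_{q\in Q}\langle c,\phi_q-\bar\phi\rangle\le\delta/2,
$$
as required.
\end{proof}

Conversely, the helpers are large enough for a random code over any of the chosen fields.

\begin{lemma}\label{lem:complete}
If $q\in Q$ and every source has rate $r$, then $P_q\ge1-|T|(|S|+2)e^{-g/2}$.
\end{lemma}
\begin{proof}
Fix a nonzero message of one source. Its private sink receives only zeros from a given block with probability at most $q^{-1}+q^{-n}$, independently for different blocks. So this sink fails with probability at most
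$$
q^r(q^{-1}+q^{-n})^M\le2^{-g}\exp(n^32^{1-n}g)\le e^{-g/2}.
$$
Similarly, $2M$ parallel edges leaving a source fail to determine its message with probability at most $q^{r-2M}\le e^{-g}$.

Fix a sink $t$ given by a list of tests, and consider a block with matrix $A$ and test $(\sigma,I,J)$. Call the block \emph{intact} if the columns $J$ of $A$ are linearly independent and, for each $k\in J$, some edge from $v_k'$ to $t$ has a nonzero coefficient. Put $Y=0$ if the block is not intact, and otherwise put
$$
Y=\begin{cases}\rank A[I,J],&\sigma=+1,\\ |J|-\rank A[I,J],&\sigma=-1.\end{cases}
$$
Given the messages of the known sources, $t$ can compute $Y$ independent linear forms in those variables $x_i$ of the block that come from demanded sources. For $\sigma=+1$, it subtracts the known terms from each $y_k$. For $\sigma=-1$, it takes the combinations of the columns $J$ that vanish on the rows $I$.

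In a given block, except with probability $pn^22^{-n}$, the open links are exactly those of classes $l\le q$. Condition on this event. The rows of those classes are then uniform and the other rows are zero, so the mean of $\rank A[I,J]$ is the value of $\phi_q$ at the type of the test. At least $n$ rows are uniform, so the block is intact except with probability $(2^B+B)2^{-n}$. By \eqref{equ:n}, the sum $\Sigma$ of the variables $Y$ over all $LM$ blocks satisfies
$$
\Ex\Sigma\ge\Big(e_t+\theta_t-\frac1{3n}\Big)M .
$$
These variables are independent and lie in $[0,B]$. Hoeffding's inequality gives
\begin{equation}\label{equ:yield}
\Sigma\ge\Big(e_t+\theta_t-\frac2{3n}\Big)M
\end{equation}
except with probability $\exp(-2M/(9n^2LB^2))\le e^{-g}$.

Fix all coefficients except those on the edges leaving the helper of $t$. Suppose that all private sinks decode, that \eqref{equ:yield} holds, and that each family of $2M$ edges from a source to $t$ or to its helper determines the message of that source. Let $Z$ be the space of tuples of demanded messages on which the $\Sigma$ forms above vanish. Each source maps messages to words injectively, so
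$$
\dim Z\le|\dem(t)|M-\Sigma\le h_t-\frac M{3n}\le h_t-2g .
$$
The helper sends $h_t$ independent uniform linear forms in the demanded messages. They all vanish on some nonzero element of $Z$ with probability at most $q^{\dim Z-h_t}\le e^{-g}$. If this does not happen, then $t$ decodes.

We have excluded at most $|S|+2$ events for each sink, each of probability at most $e^{-g/2}$. The union bound completes the proof.
\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{thm:main}
Let $Q$ be a nonempty finite set of prime powers. There is $\gamma>0$ such that, for every $0<\eps<1/2$, there are an acyclic network with $O_Q(\log(1/\eps))$ edges and a positive integer $r$ with the following properties.
\begin{enumerate}
\item[\textup{(a)}] At rate $(r,\dots,r)$, we have $P_q\ge1-\eps$ for $q\in Q$, and $P_q\le\eps$ for every other prime power $q$.
\item[\textup{(b)}] If a field $K$, finite or infinite, has no subfield of order in $Q$, then there is no scalar linear solution over $K$ in which every source has rate at least $(1-\gamma)r$.
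\end{enumerate}
For $Q=\{q\}$, one can take $\gamma=q^{-O(1)}$ and at most $q^{O(1)}\log(1/\eps)$ edges.
\end{theorem}
\begin{proof}
Use the network above, with $\gamma=n^{-3}$ and $g=\lceil2\ln(|T|(|S|+2)/\eps)\rceil$. It has $O_Q(M)=O_Q(\log(1/\eps))$ edges. If $Q=\{q\}$, then $L=1$, $B$ is an absolute constant, $n=q^{O(1)}$, and every link consists of $n$ edges. In that case $|T|\le n+2(n+1)^{2B}$, and the number of edges is at most $q^{O(1)}g\le q^{O(1)}\log(1/\eps)$.

For (b), consider a solution over $K$ with all rates at least $(1-\gamma)r\ge M-2g$. Let $A_l$ consist of the rows of class $l$ of the matrix of a uniformly chosen block. When at most $B$ rows and $B$ columns of $A_l$ are drawn, an index is repeated with probability at most $B^2/n$. Hence
$$
|\rho_{A_l}(a,b)-\bar\phi(l,a,b)|\le B^3/n\le\delta/2\quad\text{for }a,b\le B .
$$
By Lemmas~\ref{lem:sound} and~\ref{lem:mix}, $K$ has a subfield of order in $Q$.

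\vspace{0.3cm}
For (a), the case $q\in Q$ is Lemma~\ref{lem:complete}. Let $q\notin Q$, and write
$$
\Psi(z)=\prod_{l\in Q}(z-1/l)=\sum_{b=0}^p\psi_bz^b .
$$
Then $\sum_b|\psi_b|\le2^p$ and $|\Psi(1/q)|\ge(\max Q)^{-3p}>2^p\delta$. For $\phi\in\mathbb R^\Omega$, define the affine function
$$
\Lambda(\phi)=\psi_0+\sum_{b=1}^p\psi_b\big(1-\phi(l_0,1,b)\big).
$$
For $l\in Q$ we have $\Lambda(\phi_l)=\Psi(1/l)=0$. By Lemma~\ref{lem:sound}, every solution therefore satisfies $|\Lambda(\bar\phi)|\le2^p\delta/2$.

Under random coding over $\F_q$, the number $\bar\phi(l_0,1,b)$ is an average of $LM$ independent variables in $[0,1]$. Its mean is within $b2^{-n}\le\delta/4$ of $1-q^{-b}$. By Hoeffding's inequality, it is within $\delta/2$ of $1-q^{-b}$ for all $b\le p$, except with probability
$$
2p\exp(-LM\delta^2/8)\le2pe^{-g}\le\eps .
$$
Outside this exceptional event, $|\Lambda(\bar\phi)|\ge|\Psi(1/q)|-2^p\delta/2>2^p\delta/2$, and the code is not a solution. So $P_q\le\eps$.
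\end{proof}

The theorem is sharp in three respects. First, the bound $P_q\le\eps$ for infinitely many $q$ forces \eqref{equ:flow} to fail, and then Lemma~\ref{lem:size} allows only finitely many $q$ with $P_q\ge1-\eps$. Second, by the same lemma, every network with property (a) has at least $(\max Q-1)\ln(1/\eps)$ edges. Third, a solution over $\F_q$ is a solution over every extension of $\F_q$. So no further field can be added to (b), and our network is linearly solvable at rate $(r,\dots,r)$ over exactly the fields that have a subfield of order in $Q$.

Property (b) also rules out the explanation by edge deletion. If a network obtained from ours by deleting edges satisfied \eqref{equ:flow} at this rate, then by \cite{Li12} it would have a solution over every large prime field.

The restriction to scalar codes cannot simply be dropped, since a scalar code over $\F_4$ is a vector code over $\F_2$. We do not know whether the obstruction between different characteristics survives.

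\vspace{0.2cm}\textbf{Open Question.} Is there, for every $\eps>0$, a network and a rate with $P_2\ge1-\eps$ for which no vector linear solution exists in odd characteristic?

\section{Acknowledgement}

Several ideas used here come from earlier work. The model and the argument of Lemma~\ref{lem:size} are from \cite{Li12}. Chan and Grant \cite{CG08} built networks whose sinks certify a prescribed entropy or rank function, and our tests are an approximate version of this idea that a random code can pass. The helpers perform random linear compression with side information, as in \cite{HMKK06}. The links are series-parallel threshold networks in the manner of Moore and Shannon \cite{MS56}. Forcing a structure by a few moments is the method of quasirandomness \cite{CGW89}.

\end{document}
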